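# One More Node: Prediction-Set Conditional Coverage from Marginal Coverage, Against an Adversary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prediction-set conditional coverage requires each reported set to cover the label at the target rate on the occasions when it is reported. This paper asks how much more that demands than marginal coverage. For a predictor that outputs one of $N$ nodes of a label hierarchy, the answer is one additional node. Against an adaptive adversary, over $T$ rounds, our wrapper has conditional under-coverage of the order of $\sqrt{NT\log N}$ plus the predictor's marginal under-coverage on its worst $N$ time intervals. With $d$ intersecting groups, $d$ additional nodes are sufficient and necessary. For i.i.d. data, with $n$ labels and a factor $m$ in expected set size, the minimax error is of order $\sqrt{m^{-1}\min\{1,\,d/m+N/n\}}$ when $N\gtrsim m$.

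## 1 Introduction

Much of the literature on uncertainty quantification strengthens marginal coverage by conditioning on further events, such as demographic groups or the value of a score threshold. Zhang, Roth and Zhang (2024) condition on the prediction set itself. Their predictor reports a node of a label tree, and each node should cover the label with probability $\sigma$ given that it is reported. A marginally valid predictor can fail this test badly, since over-coverage at one node may offset under-coverage at another.

In this work, we ask what it costs to repair such a predictor. Our main result (Theorem 2) is that it suffices to report the predicted node together with one companion, even on adversarial data. The companion is chosen before the label arrives, and the nodes that over-cover or under-cover may change at any time. With $d$ groups the wrapper has on the order of $N^{d+1}$ possible outputs, but its additive error is only $O_d(\sqrt{NT\log N})$. Theorems 1 and 3 give lower bounds for the number of nodes and for the error. Theorem 4 determines the trade-off between size, labels and groups for i.i.d. data.

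Our guarantees control under-coverage. The two-sided version is unattainable in general, and Section 3.1 gives a counterexample to Theorem 4 of Zhang et al., which asserts it. Our bounds also never use the possibility that a companion contains the label. A predictor can therefore acquire prediction-set conditional coverage without covering a single additional label, which limits what the guarantee certifies.

### 1.1 Related Work

Distribution-free coverage conditional on the features forces trivial sets (Barber et al., 2021). Multivalid methods condition on groups and thresholds instead (Gupta et al., 2022; Bastani et al., 2022; Jung et al., 2023), but one threshold produces many different sets. The closest online result is that of Noarov et al. (2023). They build sets from their own forecasts and match realized to anticipated coverage on specified events, which may depend on the set. They do not compare set sizes with those of a given marginally valid predictor. Unions of a few tree nodes are used, with marginal guarantees, by Mortier et al. (2025) and den Hengst et al. (2025).

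Several of our tools are known. For a known distribution, the positive half of Theorem 1 is the splitting argument of Bayesian persuasion (Kamenica and Gentzkow, 2011), where pairwise signals are studied by Kolotilin et al. (2025). Our forecasting step adapts the randomization of Foster (1999) and Gupta et al. (2022), and Lemma 9 is the cup-game bound of Dietz and Sleator (1987). Algorithm 2 combines repeated halving, as in Dwivedi and Mackey (2021), with the Gram–Schmidt walk (Bansal et al., 2019; Harshaw et al., 2024).

### 1.2 Notation

Let $V$ be a family of $N\ge2$ subsets of a finite set. We call them *nodes*, although no tree structure is needed. Groups $A_1,\dots,A_d\subseteq\mathcal X$ are encoded by the membership vector $g(x)\in\{0,1\}^d$. Marginal coverage is the case $d=1$, $A_1=\mathcal X$. Vector inequalities are coordinatewise, and $u_+=\max\{u,0\}$. Positive constants $C_d$, $C_\sigma$, $c_\sigma$ depend only on their subscripts.

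## 2 Formulation and Algorithm

### 2.1 A one-sided notion of prediction-set conditional coverage

Fix $\sigma\in(0,1)$ and let $s(S,y)=\sigma-\mathbf 1\{y\in S\}$. Our upper bounds use only that $s$ takes values in $[\sigma-1,\sigma]$ and does not increase when $S$ grows. A base predictor $o:\mathcal X\to V$ is *valid* if $\mathbb E[g(x)s(o(x),y)]\le0$.

**Definition 1.** The *deficit* of a randomized set predictor $S$ is
$$\operatorname{def}(S)=\max_j\sup_U\,\mathbb E\big[g_j(x)\mathbf 1\{S\in U\}\,s(S,y)\big]=\max_j\mathbb E\big(\mathbb E[g_j(x)s(S,y)\mid S]\big)_+,$$
where $U$ ranges over all collections of sets.

Deficit at most $\alpha$ is the $(s,\mathcal G,\alpha)$-GMC condition of Zhang et al. for the tests $g_j\mathbf 1\{S\in U\}$. A *pool* is a subset of $V$ containing the base node, and our predictors output the union of a pool. The case of a known distribution shows how large pools must be.

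**Theorem 1.** For every valid base predictor, pools of at most $d+1$ nodes achieve deficit zero. Conversely, there is an instance with a valid base predictor and singleton nodes on which every predictor that outputs at most $d$ labels has deficit at least $c_\sigma/d^2$.

For the first claim, let $\pi_v=\mathbb P(o(x)=v)$ and $r(v)=\mathbb E[g(x)s(v,y)\mid o(x)=v]$. The distributions $w$ on $V$ with $\sum_v w_vr(v)=\sum_v\pi_vr(v)$ form a polytope whose vertices have at most $d+1$ nonzero entries. Write $\pi=\sum_l\lambda_lw^l$ as a mixture of vertices. When $o(x)=v$, draw $l$ with probability $\lambda_lw^l_v/\pi_v$ and use the support of $w^l$ as the pool. Given $l$, the base node has law $w^l$, so the conditional risk is nonpositive in every group. The converse is proved in Appendix C.

### 2.2 Algorithm and Online Results

In round $t=1,\dots,T$, an adversary who knows the past fixes $x_t$, a base node $v_t$ and a label $y_t$. The wrapper sees $v_t$ and $g_t=g(x_t)$, draws a pool $W_t\ni v_t$, and outputs $S_t=\bigcup W_t$. It then observes $s_t=s(v_t,y_t)$. Define
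$$\operatorname{Def}_T=\max_j\sum_S\Big(\sum_{t:S_t=S}g_{t,j}\,s(S_t,y_t)\Big)_+,\qquad R_k=\max_j\max_I\sum_{t\in I}g_{t,j}s_t,$$
where $I$ ranges over unions of at most $k$ time intervals. The quantity $R_k$ measures the base predictor without conditioning on its output, and $0\le R_k\le kR_1$.

There is now no distribution to split. Instead, whenever past under-coverage at some nodes cancels past over-coverage at others, the algorithm reserves a common pool for future rounds at those nodes.

The *types* are the vectors in $\mathcal T=\{\pm u:u\in\{0,1\}^d,\ u\ne0\}$. A *stream* is a pair $(v,a)\in V\times\mathcal T$. A *circuit* is a nonzero $\kappa\in\mathbb Z_{\ge0}^{\mathcal T}$ with $\sum_a\kappa_aa=0$, minimal support and coprime entries. By minimality, the types in its support have only one linear dependence up to scale. Hence there are finitely many circuits, each using at most $d+1$ types. For $d=1$ the only circuit pairs $+1$ with $-1$.

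**Algorithm 1 (Online pooling).**

*Input:* $m\in\mathbb N\cup\{\infty\}$ and $\Delta=\lceil\sqrt{T/(N\log N)}\,\rceil$.

*Initialization:* Each stream and each group has a counter $e_c=0$. Each stream has an empty queue of tickets and a default account with balance $0$. For each circuit $\kappa$ and type $a$ in its support, a ledger $\ell_{\kappa,a}:V\cup\{\bot\}\to\mathbb Z$ is zero. A bin of tokens is empty, and $\Lambda=1$.

If $g_t=0$, output $v_t$. Otherwise:

1. **Forecast.** Let $F_\pm=e_{(v_t,\pm g_t)}+\sum_jg_{t,j}e_j$. If $F_+\ge0$, set $(\chi_t,b_t)=(+1,1)$. Otherwise, if $F_-\le0$, set $(\chi_t,b_t)=(-1,1)$. Otherwise set $b_t=0$ and draw the sign $\chi_t$ so that $\mathbb EF_{\chi_t}=0$. The round belongs to the stream $(v_t,\chi_tg_t)$.

2. **Predict.** If this stream has a ticket, use the pool marked on its oldest ticket. Otherwise use $\{v_t\}$. After observing $s_t$, credit $\chi_ts_t$ to that ticket, or to the default account if there was none. A ticket leaves the queue once its credit is at least its value (it is *filled*), or else after $m\Delta$ uses (it *expires*).

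3. **Update.** Add $\xi_t=s_t-\chi_tb_t$ to the counters of the stream and of the groups containing $x_t$. Reset to zero every counter with $|e_c|\ge\Delta$.

4. **Match.** If $b_t=1$, put a token of type $\chi_tg_t$ and owner $v_t$ in the bin. Let $G$ denote the sum of the types in the bin.
   - For each $j$ with $G_j=-1$, add a token whose type is the $j$th unit vector and whose owner is $\bot$.
   - While some circuit $\kappa$ fits in the bin, remove $\kappa_a$ tokens of each type $a$. For each removed token, add $1$ to $\ell_{\kappa,a}(\text{owner})$. Run step 5 immediately after every $\Delta$th removal of $\kappa$.
   - If $\max_jG_j\ge\Lambda$, discard the contents of the bin. Double $\Lambda$ after every $dN$ such discards.

5. **Open a pool for $\kappa$** (only when called). For each $a$ in the support of $\kappa$, choose $v_a$ maximizing $\ell_{\kappa,a}$ and subtract $\kappa_a\Delta$ from that entry. Let $W$ be the set of chosen owners other than $\bot$. Give each stream $(v_a,a)$ with $v_a\ne\bot$ a ticket marked $W$, of value $\kappa_a\Delta$ and credit $0$.

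**Theorem 2.** Algorithm 1 uses pools of at most $d+1$ nodes. Against every adversary,
$$\mathbb E\operatorname{Def}_T\le C_d\Big(\mathbb ER_N+\sqrt{NT\log N}+\frac Tm\Big).$$
Moreover, a node that is the base node in $T_v$ rounds belongs to the pool in at most $T_v+(d+1)m(T_v+C_d\Delta)$ rounds.

With $m=\infty$, the term $T/m$ vanishes and the largest set size grows by a factor of at most $d+1$. For example, top-$k$ lists become lists of at most $2k$ labels. When nodes have very different sizes, a finite $m$ also controls the average size, through the last claim.

The proof is in Appendix A. The forecasts make each stream's total credit track its number of tokens. The bound on $R_N$ keeps the bin small, so each stream receives tickets at about the rate at which it fills them. A pool whose tickets are all filled has almost no deficit.

**Remark 1.** Suppose the base predictor is valid in each round, meaning that $\mathbb E[g_ts_t\mid\text{rounds before }t]\le0$. The distribution may otherwise drift arbitrarily. Then $\mathbb ER_N\le4d\sqrt{NT}$ (Appendix A), so with $m=\infty$ the expected deficit is at most $C_d\sqrt{NT\log N}$.

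**Theorem 3.** In (a) and (b), let $d=1$ and consider any wrapper whose pools have at most $k$ nodes.

(a) For $T\ge N$, there is a random sequence, with base predictor valid in each round, on which $\mathbb E\operatorname{Def}_T\ge c_\sigma\sqrt{NT/k}$.

(b) For $N\ge12k$ and each integer $L\ge1/\sigma$, there is a random sequence of length $T\le C_\sigma NL/k$ with $R_1=\sigma L$ and $\mathbb E\operatorname{Def}_T\ge\frac12\lfloor N/(12k)\rfloor R_1$.

(c) There is an i.i.d. sequence with a valid base predictor on which pools of at most $d$ nodes force $\mathbb E\operatorname{Def}_T\ge c_\sigma T/d^2$. On another, $\mathbb E\sum_t|S_t|\le m\,\mathbb E\sum_t|v_t|$ forces $\mathbb E\operatorname{Def}_T\ge c_\sigma T/m$.

For fixed $d$, the rate in Remark 1 is thus optimal up to $\sqrt{\log N}$, and the $N$ intervals in Theorem 2 cannot be replaced by $o(N)$. Our constant $C_d$ is at least exponential in $d$. We do not know whether this, or the logarithm, is necessary.

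### 2.3 Finite-Sample Results

For i.i.d. data we can determine the dependence on all four parameters. A procedure knows $o$, the groups and the law of $x$. It sees $n$ labeled examples and may output arbitrary sets. It has *inflation* $m$ if $\mathbb E|S|\le m\,\mathbb E|o(x)|$ on every instance with a valid base predictor. Its deficit is computed conditionally on the sample. Let $\alpha^*(N,d,m,n)$ be the smallest worst-case expected deficit of such a procedure over these instances.

**Theorem 4.** If $N\ge C_\sigma m$, then, up to factors depending only on $\sigma$,
$$\alpha^*(N,d,m,n)\asymp\sqrt{\frac1m\min\Big\{1,\ \frac dm+\frac Nn\Big\}}.$$

Labels therefore improve the rate only when there are more of them than nodes and the inflation exceeds the number of groups. Beyond these two thresholds the rate is $\sqrt d/m+\sqrt{N/(mn)}$.

The upper bound uses the following result, which is the covariance bound of Harshaw et al. (2024) with design parameter $1/2$.

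**Fact (Gram–Schmidt walk).** If the rows of $X\in\mathbb R^{k\times d}$ have Euclidean norm at most $\xi$, one can sample $z\in\{\pm1\}^k$ in polynomial time with $\mathbb Ez=0$, $\operatorname{Cov}(z)\preceq2I$ and $\operatorname{Cov}(X^\top z)\preceq2\xi^2I$.

**Algorithm 2 (Finite sample).** Round $m$ down to a power of two.

1. Let $\hat r(v)$ be the sample mean of $g(x)s(v,y)$ over examples with $o(x)=v$, or $0$ if there are none.
2. Insert the test point's node at a uniform position in a list of $m^2-1$ fresh draws from $\pi$.
3. Split the list recursively into blocks of size $m$. To split $u_1,\dots,u_{2k}$, apply the Fact to the rows $\hat r(u_{2l-1})-\hat r(u_{2l})$, and let $z_l$ decide which member of pair $l$ goes to the first half.
4. Output the union of the test point's block.

The splits balance the estimated risks very closely. They also average the estimation errors as well as independent sampling would, up to a constant. The proofs are in Appendices B and C.

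## 3 Applications

### 3.1 Hierarchical Classification

Zhang et al. give each tree node a noisy score in $[-M,M]$. They output the highest ancestor of the top-scoring leaf whose score is below a threshold $\lambda$. If there is none, we output the leaf. Following Gibbs and Candès (2021), set $\lambda_1=0$ and $\lambda_{t+1}=\max\{-M,\lambda_t+\eta s_t\}$, with $\eta=M\sqrt{N/T}$.

**Corollary 5.** With this base predictor, Algorithm 1 outputs at most two tree nodes, obeys the frequency bound of Theorem 2, and has $\mathbb E\operatorname{Def}_T=O(\sqrt{NT\log N}+T/m)$ against every adversary.

*Proof.* If $\lambda_t>M$, the base node is the root and $s_t<0$. Hence $\lambda_t\in[-M,M+\eta]$. Summing $\eta s_t\le\lambda_{t+1}-\lambda_t$ gives $R_1\le2M/\eta+1$, so $R_N\le\min\{T,\,2\sqrt{NT}+N\}\le3\sqrt{NT}$. ∎

Theorem 4 of Zhang et al. asserts the two-sided bound $|\mathbb E[\mathbf 1\{o(x)\in U\}s(o(x),y)]|\le\alpha$ for any $\alpha>0$, assuming only bounded scores with bounded density. For a predictor that always outputs a node, this can fail. Take a constant label and uniform score noise. Each node then has conditional coverage $0$ or $1$, and some node has probability at least $1/N$. Its singleton test has violation at least $\min\{\sigma,1-\sigma\}/N$. The gap in their proof is that the tests, and hence the updated thresholds, depend on the noise that is averaged out to obtain smoothness.

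Two nodes do achieve exact coverage under a mild condition.

**Proposition 6.** Suppose $o$ has marginal coverage at least $\sigma$, and $\mathbb P(y\in v)<\sigma/2$ for each node $v$ that it outputs. Then some predictor outputs unions $S$ of at most two of these nodes and has $\mathbb P(y\in S\mid S)=\sigma$ almost surely.

*Proof.* Start from the predictor $S$ of Theorem 1. For each of its outputs $B$, put
$$\nu_B=\frac{-\mathbb E[\mathbf 1\{S=B\}s(B,y)]}{\sigma-\mathbb P(y\in B)}\ge0.$$
Mix $S$, with weight $1$, and the constant predictors $B$, with weights $\nu_B$, and normalize. The two contributions to the risk on each output cancel. ∎

### 3.2 FNR Control in Image Segmentation

Let the nodes be masks, let $y$ be the true nonempty mask, and put $s(S,y)=\sigma-|S\cap y|/|y|$. This function has the required range and monotonicity, so all our upper bounds apply. Suppose a predictor uses $N$ masks and has false negative rate at most $1-\sigma$ in each of $d$ groups. Unions of $d+1$ masks then give the same control conditional on both the group and the reported mask. This holds exactly for a known distribution, and at the rate of Theorem 2 online.

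## A Proof of Theorem 2

Here $C$ depends only on $d$. Let $\rho_c$ be the number of resets of counter $c$, and let $\rho=\sum_c\rho_c$. For a time interval $I$, let $\xi_c(I)$ be the total added to that counter during $I$.

**Lemma 7.** We have $\mathbb E\rho\le4(d+1)T/\Delta^2$. For every counter $c$ and all disjoint intervals $I_1,\dots,I_k$,
$$\sum_l|\xi_c(I_l)|\le2k\Delta+3\Delta\rho_c.$$

*Proof.* In round $t$, the quantity $\sum_ce_c^2+\Delta^2\cdot(\text{resets so far})$ increases by at most $2F_{\chi_t}\xi_t+4(d+1)$. In the first two cases of step 1, $F_{\chi_t}\xi_t\le0$ because $|s_t|\le1$. In the third, it has mean zero because $s_t$ is fixed before $\chi_t$ is drawn. This proves the first claim.

Between rounds $|e_c|<\Delta$, and a reset discards at most $\Delta+2\le3\Delta$ in absolute value. Telescoping over each interval proves the second claim. ∎

**Lemma 8.** Let $\Lambda^*$ be the final value of $\Lambda$. The bin holds at most $C\Lambda^*$ tokens after each round, and at most $CN\Lambda^*$ tokens are ever discarded. Moreover,
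$$N\Lambda^*\le C(R_N+N\Delta+\Delta\rho).$$

*Proof.* Consider the bin after circuits have been removed, with $z_a$ tokens of type $a$. At this point $0\le G_j\le\Lambda$ for all $j$. Call $a$ heavy if $z_a$ is at least the largest entry of any circuit. The heavy types support no circuit, so their convex hull avoids $0$. Hence some $\theta$ has $\langle\theta,a\rangle\ge1$ for all heavy $a$. There are finitely many subsets of $\mathcal T$, so we may take $\|\theta\|_1\le C$. The other types contribute at most $C$ tokens, and
$$\sum_{a\text{ heavy}}z_a\le\langle\theta,G\rangle+C\le C\Lambda.$$
This proves the first claim. Each value of $\Lambda$ is used for at most $dN$ discards, so a geometric sum gives the second.

The last claim is trivial if $\Lambda^*=1$. Otherwise some coordinate $j$ triggered $N$ discards at level $\Lambda^*/2$. For each, take the interval since $G_j$ was last zero between rounds. These intervals are disjoint. None contains the addition of a $\bot$-token for coordinate $j$, since that would leave $G_j=0$. Removing circuits does not change $G$. So $\sum_t g_{t,j}\chi_tb_t=\Lambda^*/2$ on each interval, and Lemma 7 gives $N\Lambda^*/2\le R_N+2N\Delta+3\Delta\rho$. ∎

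**Lemma 9.** Put $u=\kappa_a\Delta$ and $H_k=\sum_{l\le k}1/l$. The entries of $\ell_{\kappa,a}$ always lie in $[-u,\,uH_{N+1}]$, and the entry chosen in step 5 is positive when chosen.

*Proof.* A total of $u$ is added between openings for $\kappa$, so the entries sum to $u$ before an opening and to $0$ after it. The chosen entry is therefore positive, which gives the lower bound.

We show by induction that after an opening any $k$ entries average at most $u(H_{N+1}-H_k)$. This holds initially, and always for $k=N+1$. If the $k$ entries include the chosen one, their sum has not increased since the previous opening. Otherwise, their average is at most that of these entries together with the chosen one, taken before the subtraction. The latter is at most
$$u(H_{N+1}-H_{k+1})+\frac u{k+1}=u(H_{N+1}-H_k).$$
Take $k=1$ and allow a further $u$ between openings. ∎

*Proof of Theorem 2.* For the deficit bound, assume $T\ge N\log N$. Otherwise $\operatorname{Def}_T\le T\le\sqrt{NT\log N}$.

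**Tickets keep pace with credit.** For a stream $i$, let $Z_i(t)$, $B_i(t)$ and $P_i(t)$ be its total credit, its number of tokens, and the total value of its tickets issued, through round $t$. The sign $\chi_t$ is constant on a stream and $\chi_ts_t-b_t=\chi_t\xi_t$. Lemma 7 therefore gives
$$|Z_i(t)-B_i(t)|\le2\Delta+3\Delta\rho_i.$$
The difference $B_i(t)-P_i(t)$ equals the number of the stream's tokens that are in the bin or discarded, plus the sum of its ledger entries. Put $L_i=\max_t|Z_i(t)-P_i(t)|$. There are at most $CN$ streams, so Lemmas 8 and 9 give
$$\sum_iL_i\le C(R_N+N\Delta\log N+\Delta\rho).\tag{1}$$

**Tickets that have left the queue.** The *gap* of a ticket is its credit minus its value. Let $Q_i$ be the sum of the absolute gaps of the filled and expired tickets of stream $i$.

Every circuit contains a negative type, so every removal uses a token owned by a node. There are thus at most $T/\Delta$ openings and $(d+1)T/\Delta$ tickets. A filled ticket has gap in $[0,1]$.

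At most $T/(m\Delta)$ tickets expire. A ticket of stream $i$ is used in exactly the stream's rounds within some interval $I$, and these intervals are disjoint within a stream. Since $b_t\ge0$, its credit is at least $-|\xi_i(I)|$. An expired ticket has negative gap, so its absolute gap is at most $C\Delta+|\xi_i(I)|$. By Lemma 7,
$$\sum_iQ_i\le C\Big(\frac T\Delta+\frac Tm+\Delta\rho\Big).\tag{2}$$

**Default accounts and remaining tickets.** Let $U_i$ be the balance of the default account. After every round,
$$Z_i-P_i=U_i+\sum_{\text{tickets issued to }i}\text{gap}.$$
Just before the account's last use the queue is empty, so the final balance has $|U_i|\le L_i+Q_i+1$. Tickets still queued at time $T$ all have negative gaps. By the same identity, their absolute gaps sum to at most $2L_i+2Q_i+1$.

**The deficit.** Partition the rounds with $g_t\ne0$ into one class for each opening and one for each default account. The output is constant on each class, $s(S_t,y_t)\le s_t$, and the positive part is subadditive. It therefore suffices to add up the positive parts of $\sum_t g_{t,j}s_t$ over the classes.

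A round of type $a$ contributes $g_ts_t=(\chi_ts_t)\,a$. A default class thus contributes at most $|U_i|$. The class of an opening for $\kappa$ has
$$\sum_tg_ts_t=\sum_{a:v_a\ne\bot}(\kappa_a\Delta+\text{gap}_a)\,a=\sum_{a:v_a\ne\bot}\text{gap}_a\,a\;-\;\Delta\sum_{a:v_a=\bot}\kappa_aa.$$
A chosen ledger entry is positive, so $v_a=\bot$ only when $a$ is a positive unit vector. The last sum is therefore nonnegative, and the class contributes at most the sum of its absolute gaps. Combining this with (1) and (2),
$$\operatorname{Def}_T\le\sum_i(3L_i+4Q_i+2)\le C\Big(R_N+N\Delta\log N+\Delta\rho+\frac T\Delta+\frac Tm\Big).$$
Take expectations, use $\Delta\,\mathbb E\rho\le CT/\Delta$, and substitute the value of $\Delta$.

**Frequencies.** The tickets of one opening serve at most $(d+1)m\Delta$ rounds. By the lower bound in Lemma 9, a ledger that receives $k$ tokens owned by $v$ chooses $v$ at most $1+k/\Delta$ times. So $v$ is chosen in at most $C+T_v/\Delta$ openings. It appears in at most $T_v$ default pools, which proves the last claim. ∎

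*Proof of Remark 1.* If $T<N$, use $R_N\le T$. Otherwise put $D=\sqrt{T/N}\ge1$. For each $j$, subtract from $g_{t,j}s_t$ its conditional mean. This can only increase it, and gives martingale differences bounded by $1$. Feed them to a counter that resets when its absolute value reaches $D$. As in Lemma 7, the expected number of resets is at most $T/D^2=N$. The sum over any $N$ intervals is at most $2ND+2D\cdot(\text{resets})$, whose mean is at most $4\sqrt{NT}$. Sum over $j$. ∎

## B Proof of the upper bound in Theorem 4

Condition on the labeled sample. The $m^2$ nodes in Algorithm 2 are i.i.d. with law $\pi$. The test position is uniform and independent of the nodes and the splits. Its block is therefore obtained by keeping a uniformly random half at each split.

For $f:V\to\mathbb R$, let $\bar f$ be its mean on this block and $\pi f$ its mean under $\pi$. Given the nodes, the splits and the block, the test position is uniform in the block. The conditional mean of $g_j(x)s(S,y)$ is then at most $\bar r_j$. Since $\pi r_j\le0$, Jensen's inequality gives
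$$\operatorname{def}(S)\le\max_j\sqrt{\mathbb E(\bar r_j-\pi r_j)^2}.$$

The mean of any function over the current block is a martingale. Splitting $2k$ entries changes the mean of $f$ by
$$\pm\frac1{2k}\sum_lz_l\big(f(u_{2l-1})-f(u_{2l})\big).$$
By the Fact, this change has conditional second moment at most $k^{-2}\sum_{l\le2k}f(u_l)^2$, whose mean is $2\pi(f^2)/k$. For $f=\hat r_j$ the rows have norm at most $\sqrt d$, so the Fact also gives the bound $d/(2k^2)$. Sum over $k=m,2m,\dots,m^2/2$ and add the initial variance $\operatorname{Var}_\pi(f)/m^2$. This yields
$$\mathbb E(\bar f-\pi f)^2\le\frac{4\pi(f^2)}m\quad\text{for all }f,\qquad \mathbb E(\bar f-\pi f)^2\le\frac d{m^2}\quad\text{for }f=\hat r_j.$$
With $h_j=r_j-\hat r_j$, the triangle inequality gives
$$\operatorname{def}(S)\le\min\Big\{\frac2{\sqrt m},\ \frac{\sqrt d}m+2\max_j\sqrt{\frac{\pi(h_j^2)}m}\Big\}.\tag{3}$$

Now average over the sample. Let $n_v$ count the examples at node $v$, and let $\hat\pi_v=n_v/n$. Since $|h_j|\le1$,
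$$\pi(h_j^2)\le\frac2n\sum_vn_vh_j(v)^2+2\sum_v\big(\sqrt{\pi_v}-\sqrt{\hat\pi_v}\big)^2.$$
The last sum is at most $\sum_{v:\pi_v>0}(\hat\pi_v-\pi_v)^2/\pi_v$, which has mean at most $N/n$.

Given the counts, the $h_j(v)$ are independent across $v$. Hoeffding's inequality gives $\mathbb P(n_vh_j(v)^2>t)\le2e^{-2t}$, so $\mathbb Ee^{n_vh_j(v)^2}\le3$. Hence $\mathbb E\max_j\sum_vn_vh_j(v)^2\le\log d+N\log3$, and
$$\mathbb E\max_j\pi(h_j^2)\le\frac{5N+2\log d}n.$$
If $d>m$, the first bound in (3) suffices. Otherwise $\log d\le N$, and (3) gives the stated rate. Finally, the mean node size in the block has expectation $\mathbb E|o(x)|$, so the inflation is at most $m$. ∎

## C Proofs of the lower bounds

### C.1 A common family of instances

Let $\beta=\min\{\sigma,1-\sigma\}/2$. The nodes are disjoint, the feature $x$ is itself a node, and $o(x)=x$. Given $x=v$, the label is uniform in $v$ with probability $p_v\in[\sigma-\beta,\sigma+\beta]$. Otherwise it is uniform in a large set $J$ disjoint from all nodes.

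For any predictor, put $w_v=\mathbb P(x=v\mid S)$, $\theta_v=|S\cap v|/|v|$, and
$$X_j=\sum_vw_vg_j(v)(\sigma-p_v),\qquad Y_j=\beta\sum_vw_vg_j(v)(1-\theta_v)\ge0.$$
Since $p_v\ge\beta$, we have $\mathbb E[g_j(x)s(S,y)\mid S]\ge X_j+Y_j-|S|/|J|$. Thus $\delta=\operatorname{def}(S)+\mathbb E|S|/|J|$ satisfies
$$2\delta\ge\mathbb E|X_j|+\mathbb EX_j,\qquad\delta\ge\mathbb EY_j+\mathbb EX_j.\tag{4}$$
Here $\mathbb EX_j$ is the risk of the base predictor in group $j$. Our size constraints do not depend on $J$, so it suffices to bound $\delta$ from below and take $J$ large.

### C.2 The converse in Theorem 1

Take singleton nodes $0,\dots,d$ of equal mass, with $A_j=\{0,j\}$, $p_0=\sigma+\beta$ and $p_j=\sigma-\beta$. Then $X_j=\beta(w_j-w_0)$ has mean zero. By (4), $\mathbb E|w_j-w_0|\le2\delta/\beta$, and $S$ omits the base node with probability at most $d\delta/\beta$.

A set of at most $d$ labels omits some node $i$, and $w_i\ge\frac1{d+1}-\sum_j|w_j-w_0|$. Hence $d\delta/\beta\ge\frac1{d+1}-2d\delta/\beta$, so $\delta\ge\beta/(3d(d+1))$. ∎

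### C.3 Theorem 4: the cost of groups

**Lemma 10.** If $k=1$, or if $k$ is even and $k\le d/576$, there is $\Phi\in\{0,1\}^{d\times k}$ with equal row sums such that $\|\Phi z\|_1\ge d\|z\|_2/12$ for all $z$.

*Proof.* For $k=1$ take all ones. Otherwise take independent rows $\phi=(\mathbf 1+\tau)/2$, where $\tau$ assigns opposite random signs to each pair of a uniform perfect matching of the $k$ coordinates.

Let $z^0$ be $z$ minus its mean, and let $D=\sum_{\text{pairs}}(z_u-z_v)^2$. Then $D\le2\|z^0\|^2$ and $\mathbb ED\ge\|z^0\|^2$. Khintchine's inequality gives $\mathbb E|\langle\tau,z\rangle|\ge\mathbb E\sqrt{D/2}\ge\|z^0\|/2$. By the symmetry of $\tau$,
$$\mathbb E|\langle\phi,z\rangle|\ge\tfrac12\max\big\{|\langle\mathbf 1,z\rangle|,\ \|z^0\|/2\big\}\ge\|z\|/6.$$
By symmetrization and contraction,
$$\mathbb E\sup_{\|z\|\le1}\Big(\mathbb E|\langle\phi,z\rangle|-\frac{\|\Phi z\|_1}d\Big)\le2\sqrt{k/d}\le\frac1{12}.$$
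So some realization has the required property. ∎

Take the largest admissible $k\le m$, which is of order $\min\{d,m\}$. Put $\mu=k/(8m)$ and $\lambda=\mu/(k(1-\mu))$, and let $b$ be the row sum of $\Phi$. Nodes $1,\dots,k$ have $L\ge1/\mu$ labels each, mass $\mu/k$, group memberships given by $\Phi$, and $p_v=\sigma-\beta$. Node $0$ is a singleton of mass $1-\mu$ that belongs to every group, with $p_0=\sigma+\beta\lambda b$.

Put $z_v=w_v-\lambda w_0$ for $v\ge1$. Then $\mathbb Ez=0$ and $X_j=\beta(\Phi z)_j$, so the base predictor is valid. By Lemma 10, each column of $\Phi$ has at least $d/12$ ones. Averaging (4) over $j$ gives
$$\mathbb E\|z\|_1\le\frac{24\sqrt k\,\delta}\beta,\qquad\mathbb E\sum_{v\ge1}w_v(1-\theta_v)\le\frac{12\delta}\beta.$$
These bounds persist after averaging over the sample. The size constraint gives $\mathbb E\sum_{v\ge1}\theta_v\le\mathbb E|S|/L\le2m\mu=k/4$. Therefore
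$$\mu=\mathbb E\sum_{v\ge1}\big[w_v(1-\theta_v)+\theta_vz_v+\lambda w_0\theta_v\big]\le\frac{36\sqrt k\,\mathbb E\delta}\beta+\frac\mu3.$$
Hence $\mathbb E\delta\ge\beta\sqrt k/(432m)$, even when the distribution is known.

### C.4 Theorem 4: the cost of labels

Take $N$ singleton nodes of equal mass and the single group $\mathcal X$. For a small constant $\varepsilon=\varepsilon(\sigma)\le\beta/2$, put
$$\gamma=\varepsilon\min\{1,\sqrt{N/n}\},\qquad\eta=\varepsilon/\sqrt m,\qquad p_v=\sigma+\gamma(\omega_v+\eta),$$
where the $\omega_v$ are independent uniform signs. Let $\mathcal E$ be the event that their average has absolute value at most $\eta$. If $N\ge m/\varepsilon^3$, Chebyshev's inequality gives $\mathbb P(\mathcal E^c)\le\varepsilon$. On $\mathcal E$ the base risk lies in $[-2\gamma\eta,0]$, so the base predictor is valid.

Suppose a procedure of inflation $m$ has $\mathbb E\delta\le\gamma\eta$ for every $\omega\in\mathcal E$. Write $X=X_1$. Over all the randomness, (4) and Markov's inequality give
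$$\mathbb E\big[|X|\mathbf 1_{\mathcal E}\big]\le4\gamma\eta,\qquad\mathbb P(S\text{ omits }x)\le3\varepsilon,\qquad\mathbb P(|S|>4m)\le\tfrac14+\varepsilon.\tag{5}$$

Given the sample, the signs are independent, with posterior probabilities $q_v=\mathbb P(\omega_v=1\mid\text{sample})$. The law of $x$ does not depend on $\omega$. So conditioning further on $S$ leaves the posterior unchanged, and it determines $w$.

The mean of $|2q_v-1|$ is the total variation distance between the sample laws under $\omega_v=\pm1$. Their Kullback–Leibler divergence is at most $4n\gamma^2/(N\beta^2)\le4\varepsilon^2/\beta^2$. By the inequalities of Pinsker and Markov, $q_v\notin[\frac14,\frac34]$ has probability at most $3\varepsilon/\beta$.

Let $K$ be the set of nodes in $S$ with $q_v\in[\frac14,\frac34]$. Then $\mathbb E\sum_{v\in K}w_v=\mathbb P(x\in K)\ge1-3\varepsilon-3\varepsilon/\beta$. For small $\varepsilon$, with probability at least $1/2$ we have both $\sum_Kw_v\ge1/2$ and $|K|\le4m$. In that case $\sum_Kw_v^2\ge1/(16m)$.

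Condition on such a sample and set. Resample the signs in $K$ from the posterior to obtain a copy $X'$ of $X$. Then $X'-X=2\gamma Z$, where $Z=\sum_Kw_v\zeta_v$ and the $\zeta_v\in\{0,\pm1\}$ are independent and symmetric with $\mathbb E\zeta_v^2\ge3/8$. Thus $\mathbb EZ^4\le3(\mathbb EZ^2)^2$, and the Paley–Zygmund inequality gives $Z^2\ge\mathbb EZ^2/2$ with probability at least $1/12$. It follows that $|X|\ge\gamma/(10\sqrt m)$ with conditional probability at least $1/24$. Hence
$$\mathbb E\big[|X|\mathbf 1_{\mathcal E}\big]\ge\Big(\frac1{48}-\varepsilon\Big)\frac\gamma{10\sqrt m},$$
which contradicts (5) for small $\varepsilon$.

Some valid instance therefore has $\mathbb E\delta>\gamma\eta=\varepsilon^2\sqrt{\min\{1,N/n\}/m}$. Together with C.3, this proves the lower bound in Theorem 4. ∎

### C.5 Proof of Theorem 3

In (a) and (b), the nodes are distinct singletons and the only group is $\mathcal X$. A *hit* is a round whose label is the base node's. A *miss* has a label outside all nodes. Thus $s(S_t,y_t)=s_t$.

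**(a)** Let the base predictor cycle through the nodes, with independent hits of probability $\sigma$. For a pool $W$, let $n_W$ count its uses and let $M_W=\sum_ts_t\mathbf 1\{W_t=W\}$, a martingale. Since pools contain the base node, $n_W\le2kT/N$.

We have $\mathbb E\sum_WM_W^2=\sigma(1-\sigma)T$. Burkholder's inequality gives
$$\mathbb E\sum_WM_W^4\le C\,\mathbb E\sum_Wn_W^2\le2CkT^2/N.$$
By Hölder's inequality,
$$\mathbb E\sum_W|M_W|\ge\frac{\big(\mathbb E\sum_WM_W^2\big)^{3/2}}{\big(\mathbb E\sum_WM_W^4\big)^{1/2}}\ge c_\sigma\sqrt{NT/k}.$$
Each $M_W$ has mean zero, so $\mathbb E\operatorname{Def}_T$ is half the left side.

**(b)** Use $p=\lfloor N/(12k)\rfloor$ phases. Each has a run of $L$ misses followed by a run of $\lceil\sigma L/(1-\sigma)\rceil$ hits. Each run has one base node, drawn independently and uniformly. Then $R_1=\sigma L$ and $\sum_t|s_t|\le3\sigma Lp$.

Flag a round if its pool contains the node of a later run. Each round is flagged with probability at most $2pk/N\le1/6$. For a given pool, all uses before the last run that uses it are flagged. So either all its hits or all its misses are flagged. In both cases its deficit is at least the sum of $s_t$ over its misses, minus the sum of $|s_t|$ over its flagged rounds. Summing over pools gives
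$$\mathbb E\operatorname{Def}_T\ge\sigma Lp-\tfrac16\cdot3\sigma Lp=pR_1/2.$$

**(c)** On i.i.d. rounds, let $\bar S$ be the predictor whose law given $x$ is $T^{-1}\sum_t\mathbb P(S_t\in\cdot\mid x_t=x)$. Since $S_t$ is independent of $y_t$ given $x_t$, Jensen's inequality gives $\mathbb E\operatorname{Def}_T\ge T\operatorname{def}(\bar S)$. Apply C.2 for the first claim, and C.3 with $k=1$ for the second. ∎
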